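# Embers and Frost: Minimax Policy Optimization in CMDPs with Exponentially Many Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The FIRE algorithm shows that Policy Optimization (PO) can learn a stochastic Constrained Markov Decision Process (CMDP) without Slater's condition. It treats one constraint, lets regret cancel across episodes, and has bounds quadratic in the number of states. We give a Slater-free, projection-free PO algorithm, EMBER, for any number $m$ of unknown constraints. With $|X|$ states, $|A|$ actions, horizon $H$, and $T$ episodes, its strong regret and strong violation are $\widetilde{\mathcal O}(H\sqrt{(|X||A|+\log m)T})$, plus a term polylogarithmic in $T$. The hidden factors do not involve $m$, and a matching lower bound holds. Thus, exponentially many constraints leave the unconstrained minimax rate unchanged. An extension, FROST, mixes two policies per episode and has suboptimality and violation $\widetilde{\mathcal O}(H\sqrt{(|X||A|+\log m)/k})$, to leading order, in *every* episode $k$. The main tool is a pair of penalties that telescope for any fixed comparator and pay for the error in evaluating the learner's own policies.

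## 1 Introduction

In an online CMDP, a learner minimizes an unknown loss subject to unknown constraints. The *strong* regret and violation sum only the positive parts of the per-episode errors, so good episodes cannot offset bad ones. Efroni et al. (2020) bounded both by $\widetilde{\mathcal O}(\sqrt T)$ using linear programs over Occupancy Measures (OM). PO methods update each state locally instead. Under Slater's condition with slack $\rho$, Müller et al. (2024) obtained sublinear strong bounds by PO, and Stradi et al. (2025a) reached $\widetilde{\mathcal O}(\sqrt T)$.

Anonymous (2026, Theorem 4.3) removed Slater's condition with FIRE, for one constraint and signed regret. Zhou (2026) bounded both strong metrics without that condition for one constraint in linear CMDPs. These bounds are optimal in $T$, but not in the size of the problem. The obstacle is that controlling a positive part requires evaluating a policy chosen from the data. Confidence bounds valid for all policies and constraints lose a factor $\sqrt{|X|}$ on the transitions and $\sqrt{\log m}$ on the costs.

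**Table 1:** Leading terms of the violation bounds, up to logarithms other than $\log m$. Here $|X|$ counts the states of all layers, and $d$ is a feature dimension.

| Work | Approach | Constraints | Regret / Violation | Leading term | Slater-free |
|---|---|---|---|---|---|
| Stradi et al. (2025a) | PO | $m$ | Strong / Strong | $\mathrm{poly}(H,m,1/\rho)\lvert X\rvert\sqrt{\lvert A\rvert T}$ | No |
| Stradi et al. (2025b) | OM | $m$ | Signed / Strong | $H\lvert X\rvert\sqrt{\lvert A\rvert T\log m}$ | Yes |
| Zhou (2026) | Price search | 1 | Strong / Strong | $d^{5/2}H^2\sqrt T$ | Yes |
| FIRE | PO | 1 | Signed / Strong | $(H^{1.5}\lvert X\rvert^2+H^{2.5}\lvert X\rvert^{1.5})\sqrt{\lvert A\rvert T}$ | Yes |
| **EMBER** | **PO** | $m$ | **Strong / Strong** | $H\sqrt{(\lvert X\rvert\lvert A\rvert+\log m)T}$ | **Yes** |
| **Lower bound** | Any | $m$ | Larger of the two | $H\sqrt{(\lvert X\rvert\lvert A\rvert+\log m)T}$ | |

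**Our Contributions:** We ask: *"What is the minimax rate of cancellation-free learning with many constraints, and can PO attain it?"*

- We introduce movement and novelty penalties that make a no-regret learner's policies accurately evaluable (Section 3).
- EMBER attains the rate in Table 1 for both strong metrics, even when each episode is charged for its own worst constraint (Theorem 4.3). For $m=1$, it improves FIRE's leading term by a factor of at least $\sqrt H|X|^{3/2}$.
- The additive $\log m$ is necessary, so the leading term is minimax-optimal up to logarithms (Theorem 4.4).
- FROST strengthens the cumulative guarantee to an optimal bound on each episode, without knowing $T$ (Theorem 5.1).

Our additive term is larger than FIRE's, so the improvement in rate concerns large $T$. Appendix A credits the techniques we build on. Appendices B–E contain the proofs.

## 2 Problem Setting

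We write $[z]^+=\max(0,z)$, and $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The Hellinger distance is $\mathsf d(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. It satisfies $\mathrm{TV}\le\mathsf d$ and $\mathsf d^2\le\mathrm{KL}$.

**Constrained Markov Decision Process:** The state space $X$ has layers $X_0=\{x_0\},X_1,\dots,X_H=\{x_H\}$, and $|A|\ge2$. An unknown kernel $P$ leads from each layer to the next. Vectors are indexed by the non-terminal pairs $y=(x,a)$. Each episode draws a loss vector with entries in $[0,1]$ and $m$ cost vectors with entries in $[-1,1]$, whose means are $\ell,c_1,\dots,c_m$. The draws are i.i.d. across episodes and independent of the action and transition randomness. Entries within an episode may be dependent. For $m=1$, this is FIRE's model.

**Value Functions:** A Markov policy $\pi$ has trajectory law $\mathbb P^{\pi,P}$ and occupancy measure $q^{\pi,P}$, of total mass $H$. We write $V^\pi(v)=\langle q^{\pi,P},v\rangle$. We assume that some policy has $V^\pi(c_i)\le0$ for all $i$, and let $\mathrm{OPT}$ be the least loss among such policies.

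**Learning Protocol:** In episode $k$, the learner plays $\pi^k$. It observes the trajectory, and the loss and costs of the visited pairs. We measure

$$\mathfrak R_T=\sum_{k=1}^T[V^{\pi^k}(\ell)-\mathrm{OPT}]^+,\qquad \mathfrak V_T=\sum_{k=1}^T\max_{1\le i\le m}[V^{\pi^k}(c_i)]^+ .$$

Both are at most $\sum_k\mathrm{gap}(\pi^k)$, where

$$\mathrm{gap}(\pi)=\max\{0,\ V^\pi(\ell)-\mathrm{OPT},\ V^\pi(c_1),\dots,V^\pi(c_m)\}\in[0,H].$$

For a failure probability $\delta\in(0,1)$, put

$$D=|X||A|,\quad \Lambda=D+\log(m+2),\quad L=\log(2DT/\delta),\quad \Gamma_0=L^4\big(H\sqrt{\Lambda T}+H^5D^4\Lambda\big).$$

Note that $H|A|\le D$, $D\ge4$, and $L\ge2$. Our bound is trivial for $T<\Lambda$, so we assume $T\ge\Lambda$.

## 3 Proposed Methodology

**Levels and Runs:** Given a guess $\theta\in[0,H]$ for $\mathrm{OPT}$, we add the costs $c_0=\ell-\theta/H$ and $c_{m+1}=0$, and define

$$f_\theta(q)=\max_{0\le i\le m+1}\langle q,c_i\rangle,\qquad F(\theta)=\min_\pi f_\theta(q^{\pi,P}).$$

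If $\theta\le\mathrm{OPT}$, then $\mathrm{gap}(\pi)\le f_\theta(q^{\pi,P})$. A *run* minimizes $f_\theta$ with a fresh optimizer and fresh statistics. All statements about a run are conditional on the history at its start.

**Rounds and Replay:** Let $\kappa=\lceil\sqrt{\Lambda T}\rceil\in[\Lambda,T]$. Let $\mathcal N=\{\kappa,2\kappa,4\kappa,\dots,n^\star\}$, where $n^\star$ is the first term that is at least $T$. A run consists of rounds $t=1,2,\dots$. In round $t$, the optimizer proposes $\pi_t$, with occupancy $q_t$ and law $\mathbb P_t$. We then play:

1. one *probe* episode with $\pi_t$;
2. one *replay* episode with $\pi_{t-n}$ for each $n\in\mathcal N$ with $n<t$;
3. one *training* episode with $\pi_t$.

All these episodes count toward $T$ and toward both metrics.

**Empirical Estimates:** Let $N_t(y)$ count the visits to $y$ in the probes of rounds before $t$. Let $\widehat c_{t,i}(y)$ be the empirical mean of cost $i$ on these visits. Let $\widehat P_t(\cdot\mid y)$ be the empirical law of the first $2^{\lfloor\log_2N_t(y)\rfloor}$ successors. Unvisited pairs get zero costs and an arbitrary row on the next layer. The radius is

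$$\xi_t(y)=\min\{2,\sqrt{5\Lambda L/N_t(y)}\}.$$

**Telescoping Penalties:** Put $\iota=1/(DT)$ and $\pi_j=\pi_1$ for $j\le0$. For $n\ge1$, let $\omega_n=\frac1\kappa\mathbf 1\{n\le\kappa\}+\frac\kappa n\mathbf 1\{n\in\mathcal N\}$, so that $\sum_n\omega_n\le3$. For $y=(x,a)$, define

$$p_t(y)=\underbrace{\frac1L\sum_{n\ge1}\omega_n\log\frac{\pi_t(a\mid x)+\iota}{\pi_{t-n}(a\mid x)+\iota}}_{\text{movement}}+\underbrace{\frac{\kappa\,\mathbf 1\{\text{probe }t\text{ visits }y\}}{\kappa+N_t(y)}}_{\text{novelty}}\in[-3,4].\tag{1}$$

At each fixed pair, these penalties total at most $\mathcal O(\kappa L)$ over time. The learner, however, pays in proportion to

$$J_t=\frac{\mu_t}L+\nu_t,\qquad \mu_t=\sum_{n<t}\omega_n\mathsf d^2(\mathbb P_t,\mathbb P_{t-n}),\qquad \nu_t=\sum_y\frac{\kappa\,q_t(y)^2}{\kappa+N_t(y)}.$$

**Surrogate Loss and Normalization:** Section 4.1 selects an index $i_t$ at the start of round $t$. The surrogate $s_t$ is $p_t$ plus the training episode's realization of cost $i_t$. Its mean, given everything before that episode, is $\bar s_t=c_{i_t}+p_t$.

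The optimizer, PO-TD (Appendix C), receives the visited entries of $u_t=(s_t+4)/9\in[0,1]$. It also receives the prediction $\widehat u_t=(\widehat c_{t,i_t}+p_t+4)/9$ and $(\widehat P_t,\xi_t)$. The queue $\zeta_t$ is the sum of the surrogates observed along the training trajectories through round $t$.

**Proposition 3.1 (Optimizer Guarantee).** *For every fixed occupancy measure $q$ and every stopping round $\tau\le T$,*
$$\mathbb E\sum_{t\le\tau}\langle q_t-q,\bar s_t\rangle\lesssim\Gamma_0 .$$

**Why not a lower confidence bound?** FIRE evaluates $\pi_t$ with a width that must cover every policy. We instead estimate $q_t$ through differences between policies that were fixed before the relevant samples were drawn. The variance of these differences is controlled by $\mu_t$. For the costs, one chi-square bound per layer pays $\log m$ once for all its pairs, and the resulting error is controlled by $\nu_t$. The penalties pay for both errors.

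## 4 EMBER: Cumulative Guarantees

### 4.1 Tracking the Occupancy Measure

For a trajectory $\sigma$, let $\mathbf 1_\sigma$ indicate its pairs, and let $\Pi_t(\sigma)$ be the product of its action probabilities under $\pi_t$. For $t>n$, let $\sigma$ be the probe and $\sigma'$ the lag-$n$ replay of round $t$. Set

$$\lambda=\frac{\Pi_t-\Pi_{t-n}}{\Pi_t+\Pi_{t-n}},\qquad \Delta_{t,n}=\lambda(\sigma)\mathbf 1_\sigma+\lambda(\sigma')\mathbf 1_{\sigma'}.$$

Set $\Delta_{t,n}=\mathbf 1_\sigma$ for $1\le t\le n$, and $\Delta_{t,n}=0$ for $t\le0$. Let $\alpha_n=1/2$, except that $\alpha_{n^\star}=1$. Define $\widehat q_t=0$ for $t\le\kappa$, and otherwise

$$\widehat q_t=\sum_{n\in\mathcal N}\frac{\alpha_n}n\sum_{j=t-n}^{t-1}\Delta_{j,n}+\frac1\kappa\sum_{j=t-\kappa}^{t-1}\big(q^{\pi_t,\widehat P_t}-q^{\pi_j,\widehat P_t}\big).\tag{2}$$

We select $i_t\in\arg\max_{0\le i\le m+1}\langle\widehat q_t,\widehat c_{t,i}\rangle$.

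Let $\eta_t=\langle q_t,\xi_t^2\rangle$ and $W=L^2H^3+\sqrt{\kappa/\Lambda}$. For a nonnegative sequence $a$, extended by zero to $j\le0$, put

$$\mathsf{avg}_t(a)=a_t+\frac1{|\mathcal N|}\sum_{n\in\mathcal N}\frac1n\sum_{j=t-n}^{t-1}a_j .$$

Then $\sum_{t\le\tau}\mathsf{avg}_t(a)\le2\sum_{t\le\tau}a_t$. Appendix B defines a *good event* for the run, of probability at least $1-\delta/(8T)$.

**Lemma 4.1 (Value Confidence).** *On the good event, $\max_i|\langle\widehat q_t,\widehat c_{t,i}\rangle-\langle q_t,c_i\rangle|\le r_t$ for all $t\le T$. Here $r_t=H$ for $t\le\kappa$. For $t>\kappa$ and an absolute constant $C_1$,*
$$r_t=\tfrac1{16}\mathsf{avg}_t(J)+C_1\big(L^4H\sqrt{\Lambda/t}+W\mathsf{avg}_t(\eta)\big).\tag{3}$$

**Lemma 4.2 (Surrogate Bounds).** *Let $\Gamma=C_2\Gamma_0$ for a large enough absolute constant $C_2\ge1$. On the good event, for every $\tau\le T$ and every occupancy measure $q$:*

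- *(a)* $\sum_{t\le\tau}\big(f_\theta(q_t)+J_t/4\big)\le\sum_{t\le\tau}\langle q_t,\bar s_t\rangle+\Gamma$;
- *(b)* $\sum_{t\le\tau}\langle q,\bar s_t\rangle\le\tau f_\theta(q)+\Gamma$;
- *(c)* $\big|\zeta_\tau-\sum_{t\le\tau}\langle q_t,\bar s_t\rangle\big|\le\Gamma$.

We enlarge $C_2$ so that $\Gamma$ also bounds the expectation in Proposition 3.1, and set $B=20\Gamma$. Only the stopping rule of a run will depend on $B$, so this choice is not circular.

### 4.2 Bounding the Strong Regret and Strong Violation

Algorithm 1 is *Evaluation by Movement-Bounded Episode Replay* (EMBER). The length of a run estimates $F(\theta)$, and secant steps raise $\theta$ toward $\mathrm{OPT}$ from below.

> **Algorithm 1 (EMBER).** Set $\theta_1=0$ and $\rho_1=1$. For $j=1,2,\dots$, until $T$ episodes have been played:
> 1. Perform $K=\lceil\log_2(2T/\delta)\rceil$ runs at level $\theta_j$. Stop each at the first round with $\zeta_t\ge7B$.
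> 2. Let $n_j$ be the number of rounds in the longest run, and set $l_j=6B/n_j$.
> 3. If $j\ge2$, set $\rho_j=\rho_{j-1}(4/3-l_j/l_{j-1})$.
> 4. Set $\theta_{j+1}=\theta_j+l_j/\rho_j$. If $\rho_j\le0$ or $\theta_{j+1}>H$, play arbitrarily from then on.

**Theorem 4.3 (EMBER Bounds).** *EMBER plays Markov policies, and before episode $k$ it can compute a certificate $U^k\in[0,H]$. On every feasible instance, with probability at least $1-\delta$, we have $\mathrm{gap}(\pi^k)\le U^k$ for all $k\le T$, and*
$$\max\{\mathfrak R_T,\mathfrak V_T\}\le\sum_{k=1}^TU^k\le\mathcal B(T,\delta):=CL^7\Big(H\sqrt{\big(|X||A|+\log(m+2)\big)T}+H^5D^4\Lambda\Big),$$
*where $C\ge1$ is an absolute constant.*

EMBER solves no program over occupancy measures or policies. A round uses $\mathcal O(1)$ policy evaluations, one scalar normalization per state, and $\mathcal O((m+L)D)$ further operations. The last sum in (2) is rebuilt only when $\widehat P_t$ changes, which happens $\mathcal O(DL)$ times per run. Past policies must be stored. The certificates need $\mathcal O(\kappa+L)$ more dynamic-programming passes per round, and only Section 5 uses them.

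### 4.3 Optimality: A Minimax Lower Bound

**Theorem 4.4 (Lower Bound).** *Fix any layered state space and kernel, any $|A|\ge2$, and any $m,T\ge1$. For every algorithm, even with known transitions and full feedback, some feasible instance with zero losses has*
$$\mathbb E[\mathfrak V_T]\ge\tfrac H4\min\big\{T,\sqrt{T\log(1+m/4)}\big\}.$$

The other half of the rate is known. Suppose each layer has $S=3+(|A|^d-1)/(|A|-1)\ge6$ states for an integer $d\le H/3$, and $T\ge HS|A|$. Domingues et al. (2021, Theorem 9) show that every algorithm has expected regret $\Omega(\sqrt{H^3S|A|T})=\Omega(H\sqrt{DT})$ on some unconstrained MDP. For these dimensions and large $T$, the minimax value of $\mathbb E\max\{\mathfrak R_T,\mathfrak V_T\}$ is therefore $H\sqrt{(|X||A|+\log m)T}$, up to powers of $\log(DT)$.

## 5 FROST: An Extension to Every Episode

A strong cumulative bound still permits occasional very bad episodes, arbitrarily late. *Fallback Randomization with Observable Safety Thresholds* (FROST) removes them. It may choose between two Markov policies by a coin toss at the start of an episode. The values of such a mixture, and hence its gap, are computed by averaging over that toss.

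> **Algorithm 2 (FROST).** For stages $j=0,1,\dots$, set $T_j=2^j$, $\delta_j=\delta/2^{j+2}$, and $\epsilon_j=\mathcal B(T_j,\delta_j)/T_j$. Start a copy of EMBER with $(T_j,\delta_j)$.
> 1. When the copy requests $\pi$ with certificate $U$, play $\pi$ with probability $\min\{1,\epsilon_j/U\}$, and the fallback policy otherwise. Repeat until $\pi$ is drawn, and give the copy only that episode.
> 2. After $T_j$ requests, make the requested policy with the smallest certificate the new fallback.

Stage $0$ needs no fallback because $\epsilon_0\ge H$.

**Theorem 5.1 (FROST Bounds).** *On every feasible instance, with probability at least $1-\delta$, the mixtures $\pi^k$ played by FROST satisfy, simultaneously for all $k\ge1$,*
$$\mathrm{gap}(\pi^k)\lesssim\log^7(2Dk/\delta)\Big(H\sqrt{\Lambda/k}+H^5D^4\Lambda/k\Big).$$

Summing over $k$ recovers the rate of Theorem 4.3 for all $T$ at once, so Section 4.3 shows that the leading term is optimal up to logarithms. Moreover, every episode after the first $\widetilde{\mathcal O}(H^2\Lambda/\epsilon^2+H^5D^4\Lambda/\epsilon)$ is $\epsilon$-optimal and $\epsilon$-feasible.

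## 6 Conclusion

Without Slater's condition, PO attains the minimax rate for strong regret and violation, and the number of constraints enters only as an additive $\log m$. Several limitations remain. The leading term dominates only for $T\gtrsim H^8D^8\Lambda$, so FIRE's bound can be smaller at moderate budgets, and we make no claim of practical performance. FROST's per-episode bound concerns mixtures of two Markov policies. Replay uses stationarity, so our results do not cover the adversarial regime.

## A More Related Works

**Online Learning in CMDPs.** Choosing the surrogate from an estimate of the current policy's violation follows Stradi et al. (2025a) and FIRE. Restarting the optimizer from an outer queue follows FIRE. Liu et al. (2026) obtain near-optimal sample complexity for returning one good policy under one constraint. Kitamura et al. (2024) give uniform-PAC bounds under Slater's condition. Theorem 5.1 is a constrained, randomized form of the uniform last-iterate guarantee of Liu et al. (2024). It combines policy certificates (Dann et al., 2019) with the baseline mixing of conservative exploration (Li et al., 2023).

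**Online Learning in MDPs.** Li and Tsuchiya (2026b) attain $\widetilde{\mathcal O}(H\sqrt{DT})$ in adversarial MDPs by an OM method. Levy et al. (2026) attain $\widetilde{\mathcal O}(H^{7/4}\sqrt{DT})$ by PO. Both state their results for oblivious losses. Our surrogates are adaptive but come with predictions, so we analyze our own optimizer.

Its temporal-difference correction is a doubly robust estimator (Jiang & Li, 2016). Li and Tsuchiya (2026b) already pair such a correction with a log-barrier. Cancelling local regret with bonuses is due to Luo et al. (2021); see also the regularized $Q$-functions of Li and Tsuchiya (2026a). Adaptive local log-barriers appear in Dann et al. (2023). We truncate poorly known pairs as in Brafman and Tennenholtz (2002).

**Estimation and Optimization.** The tracker combines balanced importance weights (Veach & Guibas, 1995) with multilevel differences (Giles, 2008; Asi et al., 2021). Sums like $\nu_t$ appear in the coverability analysis of Xie et al. (2023). The level search and its product argument adapt the inexact secant method of Aravkin et al. (2019). To our knowledge, the use of the penalties (1) to pay for policy evaluation is new.

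## B Confidence Events and Common Tools

### B.1 The Good Event

Let $Y_t\in[0,M]$ be adapted, with conditional means $\bar Y_t$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp(\sum_t(\bar Y_t/2-Y_t)/M)$ is a supermartingale. By Ville's inequality, with probability $1-\varepsilon$,

$$\sum_{t\le\tau}\bar Y_t\le2\sum_{t\le\tau}Y_t+2M\log(1/\varepsilon)\quad\text{for all }\tau.\tag{4}$$

For the analysis, let a run continue for $T$ rounds. Take $\varepsilon=\delta/(100T)$, so that $\log(DT/\varepsilon)\le3L$. The good event is the intersection of the following six events. Each fails with probability at most $\varepsilon$.

**(E1)** $\mathsf d(\widehat P_t(\cdot\mid y),P(\cdot\mid y))\le\xi_t(y)$ for all $t,y$.

The empirical law $\widehat p$ of $n$ samples satisfies $\Pr(\mathrm{KL}(\widehat p\|p)>x)\le(n+1)^{|X|}e^{-nx}$ (Cover & Thomas, 2006, Theorem 11.2.1). Take a union bound over $(y,n)$, and use $n\ge N_t(y)/2$.

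**(E2)** $\sum_{y\in X_h\times A}N_t(y)(\widehat c_{t,i}(y)-c_i(y))^2\le5\Lambda L$ for all $t,h,i$. In particular, $|\widehat c_{t,i}-c_i|\le\xi_t$.

Let $S_t(y)$ be the summed noise of cost $i$ at $y$. The noise is 1-sub-Gaussian given the visited pair. With coordinate vectors as features, Abbasi-Yadkori et al. (2011, Theorem 1) gives, with probability $1-\varepsilon'$ and for all $t$,
$$\sum_{y\in X_h\times A}\frac{S_t(y)^2}{1+N_t(y)}\le\sum_{y\in X_h\times A}\log(1+N_t(y))+2\log(1/\varepsilon').$$
With $\varepsilon'=\varepsilon/(H(m+2))$, the sum in (E2) is at most $2DL+12L+4\log(m+2)\le5\Lambda L$.

**(E3)** $\sum_{t\le T}\eta_t\lesssim D\Lambda L^2$.

The sum of $\xi_t^2$ along the probes is at most $D(4+5\Lambda L(1+\log T))$. Its conditional means are $\eta_t$, so (4) applies with $M=4H$. The same bound holds for $\mathbb E\sum_t\eta_t$.

**(E4)** The novelty part of (1) contributes at least $\frac12\sum_{t\le\tau}\nu_t-3HL$ to $\sum_{t\le\tau}\langle q_t,p_t\rangle$, for all $\tau$.

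Its contribution in round $t$ lies in $[0,H]$ and has conditional mean $\nu_t$. Apply (4).

**(E5)** $|\zeta_\tau-\sum_{t\le\tau}\langle q_t,\bar s_t\rangle|\lesssim H\sqrt{TL}$ for all $\tau$. This is the Azuma–Hoeffding inequality.

**(E6)** Let $\mathbb E_j$ condition on the start of round $j$. For all $t,y$ and $n\in\mathcal N$,
$$\Big|\sum_{j=t-n}^{t-1}(\Delta_{j,n}-\mathbb E_j\Delta_{j,n})(y)\Big|\lesssim\Big(L\sum_{j=t-n}^{t-1}\mathbb E_j\Delta_{j,n}(y)^2\Big)^{1/2}+L.$$

This is the inequality of Freedman (1975) for increments bounded by $3$. We take a union bound over $(t,n,y)$ and over dyadic variance ranges up to $4T$.

### B.2 Model Shift

On (E1), every policy satisfies

$$\mathsf d^2(\mathbb P^{\pi,P},\mathbb P^{\pi,\widehat P_t})\le H\min\{\langle q^{\pi,P},\xi_t^2\rangle,\ \langle q^{\pi,\widehat P_t},\xi_t^2\rangle\}.\tag{5}$$

To see this, consider the hybrid laws that use $P$ before layer $h$ and $\widehat P_t$ afterwards. Consecutive hybrids have squared distance at most $\sum_{y\in X_h\times A}q^{\pi,P}(y)\xi_t(y)^2$. The triangle and Cauchy–Schwarz inequalities give the first bound, and the second is symmetric. Since the radii are nonincreasing, (5) is at most $H\eta_j$ for $\pi=\pi_j$ with $j\le t$.

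For $G\ge0$, the inequality $p'\le2p+2(\sqrt p-\sqrt{p'})^2$ gives

$$\mathbb E_{p'}G\le2\mathbb E_pG+2\|G\|_\infty\mathsf d^2(p,p').\tag{6}$$

Finally, write $PG(y)=\sum_{x'}P(x'\mid y)G(x')$ and $q(x)=\sum_aq(x,a)$. If $G(x_H)=0$, every occupancy measure satisfies the flow identity

$$\sum_xq(x)G(x)-\langle q,PG\rangle=G(x_0).\tag{7}$$

## C The PO-TD Base Optimizer

### C.1 The Update

Let $\gamma=D^{-2}$, $\beta_1(x)=\beta_1=30LH^4/\gamma^2$, and $\psi(p)=\sum_a\log(1/p_a)$. At each state, $\pi_t(\cdot\mid x)$ minimizes $\langle p,\sum_{j<t}\widetilde Q_j(x,\cdot)\rangle+\beta_t(x)\psi(p)$ over the simplex. Explicitly,
$$\pi_t(a\mid x)=\frac{\beta_t(x)}{Z_t(x)+\sum_{j<t}\widetilde Q_j(x,a)},$$
where the scalar $Z_t(x)$ makes this a probability vector. We now define $\widetilde Q_t$, dropping the index $t$.

**Truncated model.** Call $y$ *known* if $\xi(y)\le1/(100H)$. Let $\check P$ equal $\widehat P$ on known pairs and have a zero row, meaning termination, elsewhere. Let $\check q$, $\check V(\cdot)$, and $\check Q(\cdot)$ be the occupancy and value functions of $\pi$ under $\check P$. Let $\check\xi=\xi$ on known pairs and $\check\xi=1$ elsewhere. Put

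$$\epsilon=100\sqrt{H\langle\check q,\check\xi^2\rangle},\qquad w=\check q+\epsilon+\gamma,\qquad\varrho=(\epsilon+\gamma)/w.$$

**Critic and bonus.** On known pairs, set $v=\widehat u$ and $b=8H\xi\varrho$. On unknown pairs of layer $h$, set $v=-(H-h-1)$ and $b=0$. Let $V^0=\check V(v)$ and $Q^0=\check Q(v)$. Then $|V^0|\le H-h$ on layer $h$.

**Correction.** At each known pair $y_h$ of the training trajectory, set
$$g_h=u(y_h)+V^0(x_{h+1})-Q^0(y_h)\in[-2H,2H],\qquad\widehat e(y_h)=g_h/w(y_h).$$
All other entries of $\widehat e$ are zero.

**Backward pass.** Starting from $\widetilde V(x_H)=0$, compute

$$\begin{aligned}
\widetilde Q&=v+\widehat e-b+\check P\widetilde V,&\widetilde{\mathcal A}(x,a)&=\widetilde Q(x,a)-\langle\pi(\cdot\mid x),\widetilde Q(x,\cdot)\rangle,\\
z(x)&=\textstyle\sum_a\pi(a\mid x)^2\widetilde{\mathcal A}(x,a)^2,&\chi(x)&=2Lz(x)/\beta(x),\\
\widetilde V(x)&=\langle\pi(\cdot\mid x),\widetilde Q(x,\cdot)\rangle-\chi(x),&\beta_{t+1}(x)&=\beta(x)+z(x)/(|A|\beta(x)).
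\end{aligned}$$

We regard $\chi$ as a vector that is constant in the action, so $\widetilde V=\check V(v+\widehat e-b-\chi)$.

### C.2 One Round

Here $\mathbb E$ conditions on everything before the training episode. We write $q=q_t$, $\eta=\eta_t$, and $\bar u=\mathbb Eu$. We call the round *valid* if the inequalities (E1) and (E2) hold at this $t$, and assume that it is. Let $e=\bar u-\widehat u+(P-\widehat P)V^0$ on known pairs and $e=0$ elsewhere. Then $|e|\le2H\xi$ and $\mathbb E\widehat e=(q/w)e$.

**Lemma C.1 (Basic Bounds).** *Let $\Xi=\check V(\xi\mathbf 1_{\rm known})$.*

1. $w\ge q+\gamma$ *and* $0\le1-q/w\le2\varrho$.
2. $\langle q,\check\xi^2\rangle\lesssim H^2\eta$ *and* $\epsilon^2\lesssim H^3\eta$.
3. *If $|G|\le10H\Xi$ and $y$ is known, then* $|(\widehat P-P)G(y)|\le H\xi(y)\varrho(y)$.
4. $\chi\le1$, $\sqrt z\le\beta/2$, *and* $\mathbb E\chi\le\gamma$.

*Proof.* (1) Let $G\in[0,1]$ be the probability of reaching $y$ from each state under $(\pi,P)$. Identity (7) for $\check P$ gives $q(y)-\check q(y)=\langle\check q,(P-\check P)G\rangle$. Hence $|q(y)-\check q(y)|\le\langle\check q,\check\xi\rangle\le\epsilon$, which implies both claims.

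(2) The first bound follows from $\check\xi\le100H\xi$. Also $\check q\le q^{\pi,\widehat P}$, so (5) and (6) give $\langle\check q,\check\xi^2\rangle\le2\langle q,\check\xi^2\rangle+2H^2\eta$.

(3) We have $\Xi\le1/100$, and $\Xi^2\le H\check V(\check\xi^2)$ by Cauchy–Schwarz. Thus both $\check q(y)\widehat P\Xi^2(y)$ and $\check q(y)\xi(y)^2$ are at most $(\epsilon/100)^2$. It follows that
$$\max\Big\{\sqrt{\widehat P\Xi^2(y)},\ \xi(y)\Big\}\le\tfrac1{100}\min\{1,\epsilon/\check q(y)\}\le\varrho(y)/50.$$
Factoring $\widehat P-P$ as a difference of squares now gives, at $y$,
$$|(\widehat P-P)G|\le\xi\Big(2\sqrt{\widehat PG^2}+\xi\|G\|_\infty\Big)\le10H\xi\Big(\frac\varrho{25}+\frac\varrho{5000}\Big)\le H\xi\varrho.$$

(4) Let $M=\check Q(|\widehat e|)$. Then $M\le2H^2/\gamma$, and $\mathbb EM\le2H^2$ because $q\le w$. If $\chi\le1$ on all later layers, then $|\widetilde Q|\le3H+M\le3H^2/\gamma$. Since $z\le\sum_a\pi\widetilde Q^2$, we get $z\le9H^4/\gamma^2$ and $\mathbb Ez\le15H^4/\gamma$. The choice of $\beta_1$ closes the backward induction and gives all three claims. ∎

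**Lemma C.2 (Optimism).** $\mathbb E[\widetilde Q-P\widetilde V]\le\bar u$ *at every pair.*

*Proof.* On known pairs, $|\mathbb E\widehat e-b|\le10H\xi\le1/10$. Also $\mathbb E\chi\le\gamma\le1/16$. Backward induction therefore gives $\mathbb E\widetilde V\ge-(H-h)$ on layer $h$. This proves the claim at unknown pairs, where $\widetilde Q=-(H-h-1)$.

For a known pair, write $\mathbb E\widetilde V=V^0+G_1-G_2$, with $G_1=\check V(\mathbb E\widehat e-b)$ and $G_2=\check V(\mathbb E\chi)$. Then $|G_1|\le10H\Xi$ and $0\le G_2\le H\gamma$. Lemma C.1 and $\gamma\le2\varrho$ give
$$\mathbb E[\widetilde Q-P\widetilde V]-\bar u=-(1-q/w)e+(\widehat P-P)(G_1-G_2)-b\le(4+1+2-8)H\xi\varrho\le0.\qquad∎$$

**Lemma C.3 (Cost of Optimism).** $\langle q,\bar u\rangle-\mathbb E\widetilde V(x_0)-\mathbb E\langle\check q,\chi\rangle\lesssim H\sqrt{\eta/D}+H^3D^2\eta$.

*Proof.* By (7),
$$\langle q,\bar u\rangle-V^0(x_0)=\langle q,\bar u+PV^0-Q^0\rangle\le\langle q,e\rangle+2H\langle q,\mathbf 1_{\rm unknown}\rangle.$$
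By (7) and Lemma C.1(3), we also have $\langle\check q,b\rangle=\langle q,b+(\check P-P)\check V(b)\rangle\le9H\langle q,\xi\varrho\rangle$, since unknown pairs contribute nonpositive terms. Moreover, $\langle q,e\rangle-\langle\check q,\mathbb E\widehat e\rangle=\langle q,\varrho e\rangle$.

The left side of the lemma is thus at most $11H\langle q,\xi\varrho\rangle+2H\langle q,\check\xi^2\rangle$. As $q/w\le\sqrt{q/\gamma}$, Cauchy–Schwarz and Lemma C.1(2) give
$$\langle q,\xi\varrho\rangle\le(\epsilon+\gamma)\sqrt{D\eta/\gamma}\lesssim(HD)^{3/2}\eta+\sqrt{\eta/D}.$$
Lemma C.1(2) also bounds the remaining term. ∎

**Lemma C.4 (Total Variance).** $\mathbb E\sum_x\check q(x)^2z(x)\lesssim L(H^2+H^5\eta)$.

*Proof.* Define the linear map $\Phi(v')(x,a)=\check q(x,a)[\check Q(v')(x,a)-\check V(v')(x)]$. The sum in the statement is $\|\Phi(v-b-\chi)+\Phi(\widehat e)\|_2^2$.

*The bounded part.* Under $(\pi,\check P)$, every return of $v-b-\chi$ has magnitude at most $3H$. The advantages are among the orthogonal increments of the return's Doob martingale. Since $\check q^2\le\check q$, we get $\|\Phi(v-b-\chi)\|_2^2\le9H^2$.

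*The influence of one pair.* Suppose $\check q(y)>0$. Condition the chain $(\pi,\check P)$ on visiting $y$, and let $q_y(x)$ and $\pi_y(\cdot\mid x)$ be the resulting state and action probabilities. Up to the layer of $y$,
$$\Phi(\mathbf 1_y)(x,a)=\check q(y)\,q_y(x)\,[\pi_y(a\mid x)-\pi(a\mid x)],$$
and $\Phi(\mathbf 1_y)$ vanishes on later layers. The conditioned law has KL divergence $\log(1/\check q(y))$ from the original one. Pinsker's inequality and the chain rule give
$$\|\Phi(\mathbf 1_y)\|_2^2\le2\check q(y)^2\sum_xq_y(x)\,\mathrm{KL}\big(\pi_y(\cdot\mid x)\|\pi(\cdot\mid x)\big)\le2\check q(y)^2\log\frac1{\check q(y)}.$$
If $\check q(y)=0$, then $\Phi(\mathbf 1_y)=0$. Let $\phi(y)=\Phi(\mathbf 1_y)/w(y)$ for known $y$, and $\phi(y)=0$ otherwise. Then $\|\phi(y)\|_2^2\le2+2\log(1/\gamma)\lesssim L$.

*The correction.* Put $g_h'=V^0(x_{h+1})-PV^0(y_h)$ and $R=PV^0-Q^0$, so that $|R|\le1+2H\check\xi$. Then
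$$\Phi(\widehat e)=\sum_hg_h'\phi(y_h)+\sum_h\big(R(y_h)+u(y_h)\big)\phi(y_h).$$
Let $G=\sum_h(2+2H\check\xi(y_h))$. The second sum has squared norm $\lesssim LG^2$. The first is a martingale, so its mean squared norm is $\lesssim L\,\mathbb E\sum_h(g_h')^2$. Finally,
$$\sum_h\big(Q^0(y_h)-V^0(x_h)\big)+\sum_hg'_h=-V^0(x_0)-\sum_hR(y_h).$$
The summands on the left are orthogonal martingale differences, so $\mathbb E\sum_h(g_h')^2\le\mathbb E(H+G)^2$. Lemma C.1(2) gives $\mathbb EG^2\lesssim H^2+H^3\langle q,\check\xi^2\rangle\lesssim H^2+H^5\eta$. ∎

### C.3 Proof of Proposition 3.1

Validity is determined before the round begins, and some round is invalid with probability at most $\delta/(8T)$. At an additive cost $\mathcal O(H)$, we may therefore stop before the first invalid round.

Replace the comparator's policy $\pi^\star$ by $\pi'=(1-|A|\iota)\pi^\star+\iota$, with occupancy $q'$. By coupling, this changes its total value under the $\bar u_t$ by at most $TH^2|A|\iota\le H$. Also, $\psi(\pi'(\cdot\mid x))\le|A|L$.

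Fix a state and suppress it. Let $\Psi_t$ be the objective minimized by $\pi_t$, and put $\vartheta_a=\pi_t(a)\widetilde{\mathcal A}_t(a)/\beta_t\in[-\frac12,\frac12]$. On the simplex, $\Psi_t(p)-\Psi_t(\pi_t)$ equals $\beta_t$ times the Bregman divergence of $\psi$. Centering $\widetilde Q_t$ and then maximizing over all positive vectors gives
$$\langle\pi_t-p,\widetilde Q_t\rangle-\big(\Psi_t(p)-\Psi_t(\pi_t)\big)\le\beta_t\sum_a\big(\vartheta_a-\log(1+\vartheta_a)\big)\le z_t/\beta_t.$$
Since $\Psi_1\ge0$ and $\Psi_{t+1}\ge\Psi_t+\langle\cdot,\widetilde Q_t\rangle$, telescoping yields
$$\sum_{t\le\tau}\langle\pi_t-\pi',\widetilde Q_t\rangle\le|A|L\beta_{\tau+1}+\sum_{t\le\tau}z_t/\beta_t\le|A|L\beta_1+\sum_{t\le\tau}\chi_t .$$
Multiply by $q'(x)$, sum over the states, and use (7):
$$\sum_{t\le\tau}\Big(\widetilde V_t(x_0)-\langle q',\widetilde Q_t-P\widetilde V_t\rangle\Big)\le H|A|L\beta_1\lesssim L^2H^4D^5 .$$
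Optional stopping and Lemmas C.2 and C.3 now give
$$\mathbb E\sum_{t\le\tau}\langle q_t-q',\bar u_t\rangle\lesssim L^2H^4D^5+\mathbb E\sum_{t\le\tau}\Big(H\sqrt{\eta_t/D}+H^3D^2\eta_t+\langle\check q_t,\chi_t\rangle\Big).$$
As $\mathbb E\sum_t\eta_t\lesssim D\Lambda L^2$, the two terms in $\eta_t$ total $\lesssim LH\sqrt{\Lambda T}+L^2H^3D^3\Lambda$.

Each increment of $\beta_t(x)$ is at most $1$, so $\sum_tz_t(x)/\beta_t(x)^2\le2|A|\log(1+T)$. Cauchy–Schwarz and Lemma C.4 then give
$$\mathbb E\sum_{t\le\tau}\langle\check q_t,\chi_t\rangle\le2L\sqrt{2DL}\Big(\mathbb E\sum_{t\le\tau}\sum_x\check q_t(x)^2z_t(x)\Big)^{1/2}\lesssim L^2H\sqrt{DT}+L^3H^3D\Lambda .$$
Every term is $\lesssim\Gamma_0$, and undoing the normalization multiplies the regret by $9$. ∎

## D Omitted Details for EMBER

### D.1 Proof of Lemma 4.1

The case $t\le\kappa$ is immediate. For $t>\kappa$, the error is at most $\|\widehat q_t-q_t\|_1+\max_i|\langle q_t,\widehat c_{t,i}-c_i\rangle|$.

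**The multilevel sum.** Set $q_j=0$ for $j\le0$, and let $M_n=\frac1n\sum_{j=t-n}^{t-1}q_j$. Telescoping $M_n-M_{2n}$ and using $n^\star\ge T$ gives
$$M_\kappa=\sum_{n\in\mathcal N}\frac{\alpha_n}n\sum_{j=t-n}^{t-1}(q_j-q_{j-n}).$$
The transition probabilities cancel in $\lambda$, so $\lambda\cdot(\mathbb P_j+\mathbb P_{j-n})=\mathbb P_j-\mathbb P_{j-n}$. Hence $\mathbb E_j\Delta_{j,n}=q_j-q_{j-n}$. For $1\le j\le n$, we have $\|\Delta_{j,n}\|_2^2=H$. For $j>n$,
$$\mathbb E_j\|\Delta_{j,n}\|_2^2\le2H\sum_\sigma\frac{(\mathbb P_j-\mathbb P_{j-n})^2}{\mathbb P_j+\mathbb P_{j-n}}\le4H\mathsf d^2(\mathbb P_j,\mathbb P_{j-n})\le\frac{4Hn}\kappa\mu_j .$$
The window $[t-n,t-1]$ meets $[1,n]$ only if $t\le2n$. Apply (E6), with Cauchy–Schwarz first over $y$ and then over $n$. The $\ell_1$ distance between $M_\kappa$ and the first sum in (2) is

$$\lesssim\sqrt{L^3DH\,\mathsf{avg}_t(\mu)/\kappa}+\sqrt{LDH/t}+DL/\kappa.\tag{8}$$

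**The last window.** Fix $j\in[t-\kappa,t-1]$. As functions of a trajectory, let $a=\sqrt{\Pi_t}$ and $b=\sqrt{\Pi_j}$. Let $p$ and $\widehat p$ be the square roots of the products of its transition probabilities under $P$ and $\widehat P_t$. By (5),
$$E_j:=\|a(p-\widehat p)\|_2+\|b(p-\widehat p)\|_2\le\sqrt{2H(\eta_t+\eta_j)}.$$
By Cauchy–Schwarz,
$$\|(a^2-b^2)(p^2-\widehat p^2)\|_1\le\|(a-b)(p+\widehat p)\|_2\,\|(a+b)(p-\widehat p)\|_2\le\big(2\mathsf d(\mathbb P_t,\mathbb P_j)+E_j\big)E_j .$$
The $\ell_1$ error of $q^{\pi_t,\widehat P_t}-q^{\pi_j,\widehat P_t}$ as an estimate of $q_t-q_j$ is at most $H$ times this. Averaging over $j$, the second sum in (2) estimates $q_t-M_\kappa$ with error

$$\lesssim\sqrt{\mu_t\,LH^3\mathsf{avg}_t(\eta)}+LH^2\mathsf{avg}_t(\eta).\tag{9}$$

**The costs.** On pairs with $N_t(y)\ge\kappa$, we have $\sum_yq_t(y)^2/N_t(y)\le2\nu_t/\kappa$. We apply Cauchy–Schwarz and (E2) to these pairs. On the others, $\xi_t^2\ge\Lambda/\kappa$, so $\xi_t\le\xi_t^2\sqrt{\kappa/\Lambda}$. Thus, for every $i$,

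$$|\langle q_t,\widehat c_{t,i}-c_i\rangle|\le\sqrt{10H\Lambda L\nu_t/\kappa}+\eta_t\sqrt{\kappa/\Lambda}.\tag{10}$$

By the AM–GM inequality, we split $\mathsf{avg}_t(\mu)/(32L)$ off each of (8) and (9), and $\nu_t/16$ off (10). Since $D/\kappa\le\Lambda/\kappa\le\sqrt{\Lambda/t}$, the remainder is $\lesssim L^4H\sqrt{\Lambda/t}+W\mathsf{avg}_t(\eta)$. ∎

### D.2 Proof of Lemma 4.2

Part (c) is (E5).

For (b), the function $\log(\pi_t(a\mid x)+\iota)$ has range at most $L$. Its lag-$n$ differences therefore sum to at most $nL$ over any prefix. Each visit to $y$ increases $N_t(y)$ by one. Hence, at every pair,
$$\sum_{t\le\tau}p_t(y)\le\sum_nn\omega_n+\sum_{i=0}^{T-1}\frac\kappa{\kappa+i}\lesssim\kappa L.$$
Together with $\langle q,c_{i_t}\rangle\le f_\theta(q)$, this proves (b).

For (a), let $\mathbb P'_j$ be the law of the policy $(\pi_j+\iota)/(1+|A|\iota)$, and let $I=\langle q_t,\log\frac{\pi_t+\iota}{\pi_j+\iota}\rangle$. As $H|A|\iota\le1/T$, the chain rule gives $\mathrm{KL}(\mathbb P_t\|\mathbb P_j')\le I+1/T$ and $\mathrm{KL}(\mathbb P_j\|\mathbb P_j')\le1/T$. Thus $\mathsf d^2(\mathbb P_t,\mathbb P_j)\le2I+4/T$. With (E4), we obtain

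$$\sum_{t\le\tau}\langle q_t,p_t\rangle\ge\tfrac12\sum_{t\le\tau}J_t-\mathcal O(HL).\tag{11}$$

By (E3), $H\le D$, and $H^4D\sqrt{\kappa\Lambda}\le H\kappa+H^7D^2\Lambda$, we have

$$H^4W\sum_t\eta_t\lesssim\Gamma_0.\tag{12}$$

Therefore $\sum_{t\le\tau}r_t\le\frac18\sum_{t\le\tau}J_t+\mathcal O(\Gamma_0)$. Lemma 4.1 and the choice of $i_t$ give $f_\theta(q_t)\le\langle q_t,c_{i_t}\rangle+2r_t$. Sum this over $t$ and apply (11). ∎

### D.3 Proof of Theorem 4.3

**One run.** Ignore the episode budget, and let $\tau$ be the stopping round, capped at $T$. Then $\zeta_\tau\le7B+5H$. On the good event, Lemma 4.2(a) and (c) give

$$\tau F(\theta)\le\sum_{t\le\tau}\big(f_\theta(q_t)+J_t/4\big)\le8B.\tag{13}$$

Let $q$ attain $F(\theta)$, and put $Y=\sum_{t\le\tau}\langle q_t-q,\bar s_t\rangle$. On the good event, parts (a) and (b) give $Y\ge-2\Gamma$. We always have $Y\ge-9HT$. By Proposition 3.1,
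$$\mathbb E[Y+2\Gamma]^+\le3\Gamma+9HT\cdot\delta/(8T)\le5\Gamma.$$
By Markov's inequality, with probability at least $1/2$, the good event holds and $Y+2\Gamma\le B$. Call such a run *successful*. Parts (b) and (c) then give $\zeta_\tau\le\tau F(\theta)+B$. A successful run that reaches its threshold thus has $\tau F(\theta)\ge6B$.

At most $T$ runs and $T$ levels start within the budget. With probability at least $1-\delta/8-T2^{-K}\ge1-\delta$, all these runs are good and every completed level contains a successful run. We work on this event. Every completed level then satisfies

$$l_j\le F(\theta_j)\le\tfrac43l_j.\tag{14}$$

**The level search.** The occupancy measures form a convex set, so $F$ is convex. It is 1-Lipschitz and vanishes on $[\mathrm{OPT},H]$. We claim that every completed level satisfies

$$F(\theta)\ge F(\theta_j)-\rho_j(\theta-\theta_j)\quad\text{for all }\theta\in[\theta_j,H].\tag{15}$$

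This holds for $j=1$. Suppose it holds for $j$. By (14), $\theta_j<\mathrm{OPT}$. Taking $\theta=\mathrm{OPT}$ in (15) gives $\rho_j\ge l_j/H>0$ and $\theta_{j+1}\le\mathrm{OPT}$. If level $j+1$ is completed, (14) gives
$$\frac{F(\theta_j)-F(\theta_{j+1})}{\theta_{j+1}-\theta_j}\le\rho_j\Big(\frac43-\frac{l_{j+1}}{l_j}\Big)=\rho_{j+1}.$$
Convexity then proves (15) for $j+1$. In particular, every level used is at most $\mathrm{OPT}$, and the exception in Step 4 never occurs.

With $x=l_{j+1}/l_j$, we have $\rho_{j+1}l_{j+1}=\rho_jl_j\,x(\frac43-x)\le\frac49\rho_jl_j$. On the other hand, $\rho_1l_1\le H$ and $\rho_jl_j\ge l_j^2/H\ge H/T^2$. There are therefore $\mathcal O(L)$ levels and $\mathcal O(L^2)$ runs.

**Certificates.** Define $\widehat\eta_t$ and $\widehat J_t$ as $\eta_t$ and $J_t$, with $P$ replaced by $\widehat P_t$. Both are computable by dynamic programming before round $t$ is played, since the Hellinger affinity of two policies is a sum over paths of products. Put
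$$\eta_t^+=10H^2\widehat\eta_t,\qquad E_t=20H^2\Big(\eta_t^++\sum_{n<t}\omega_n\eta_{t-n}^+\Big),\qquad J_t^+=2\widehat J_t+E_t.$$
Applying (5) and (6) in both directions gives $\eta_t\le\eta_t^+\le100H^4\eta_t$.

By (5), changing the kernel changes $\mathsf d(\mathbb P_t,\mathbb P_j)$ by at most $\sqrt{2H(\eta_t+\eta_j)}$. By (5) and data processing in each layer, it changes $\sqrt{\nu_t}$ by at most $\|q_t-q^{\pi_t,\widehat P_t}\|_2\le2H\sqrt{\eta_t}$. Squaring these bounds yields $J_t\le J_t^+\le4J_t+3E_t$.

Define $r_t^+$ as $r_t$, with $(J^+,\eta^+)$ in place of $(J,\eta)$. Every play of $\pi_t$ receives the certificate
$$U_t=\min\big\{H,\ \max_i\langle\widehat q_t,\widehat c_{t,i}\rangle+r_t^+\big\}.$$
Arbitrary play, including the case $T<\Lambda$, receives the certificate $H$. Lemma 4.1 and $\theta\le\mathrm{OPT}$ give $\mathrm{gap}(\pi_t)\le U_t\le f_\theta(q_t)+2r_t^+$. By (12), $\sum_{t\le\tau}r_t^+\lesssim\sum_{t\le\tau}J_t+\Gamma_0$. So (13) gives $\sum_{t\le\tau}U_t\lesssim\Gamma_0$.

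Each round's policy is played at most $2+|\mathcal N|\lesssim L$ times, and there are $\mathcal O(L^2)$ runs. Hence $\sum_kU^k\lesssim L^3\Gamma_0$. ∎

### D.4 Proof of Theorem 4.4

Split $A$ into nonempty sets $A_0$ and $A_1$. Each episode draws independent signs $Y_{i,b}$ for $1\le i\le m$ and $b\in\{0,1\}$. The realized cost $i$ equals $Y_{i,b}$ at every pair whose action lies in $A_b$.

In the null instance, all signs are unbiased. In instance $(i,b)$, only $Y_{i,b}$ is biased, with mean $\varepsilon=\min\{1,\sqrt{\log(1+m/4)/T}\}$. Playing only in $A_{1-b}$ is then feasible.

Let $F_b=\frac1{HT}\sum_k\sum_{x,\,a\in A_b}q^{\pi^k,P}(x,a)\in[0,1]$. In instance $(i,b)$, we have $\mathfrak V_T=\varepsilon HTF_b$. Since $F_0+F_1=1$, we may fix $b$ with $\mathbb E_{\rm null}F_b\ge1/2$.

Under the null, the $m$ likelihood ratios of the instances $(i,b)$ are independent, with mean $1$ and second moment $(1+\varepsilon^2)^T$. The uniform mixture of these instances therefore has chi-square divergence
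$$\big((1+\varepsilon^2)^T-1\big)/m\le1/4$$
from the null. Its total variation distance is at most $1/4$, so $\mathbb EF_b\ge1/4$ under the mixture. Some $i$ thus has $\mathbb E[\mathfrak V_T]\ge\varepsilon HT/4$. ∎

## E Omitted Details for FROST

**Proof of Theorem 5.1.** The coin tosses use independent randomness, and each request is served almost surely. Each copy therefore sees data with the same law as when it runs alone. With probability at least $1-\sum_j\delta_j$, Theorem 4.3 holds for all copies.

On this event, the fallback produced in stage $j-1$ has gap at most the average certificate of that stage, which is at most $\epsilon_{j-1}$. The gap is convex in the occupancy measure. Every mixture played in stage $j\ge1$ therefore has

$$\mathrm{gap}\le\min\{1,\epsilon_j/U\}\,U+\epsilon_{j-1}\le\epsilon_j+\epsilon_{j-1}.\tag{16}$$

It remains to bound the length of each stage. If $\epsilon_j\ge H$, the length is exactly $T_j$. Otherwise, let $a_k$ be the probability of drawing the requested policy in episode $k$, and set $Y_k=\mathbf 1\{\text{it is drawn}\}/a_k$. These variables have conditional mean $1$ and satisfy $Y_k\le H/\epsilon_j\le T_j/\log(1/\delta_j)$. Each request contributes exactly one nonzero term, so
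$$\sum_kY_k\le\sum_{\text{requests}}(1+U/\epsilon_j)\le2T_j.$$
By (4), the stage lasts at most $6T_j$ episodes, except with probability $\delta_j$.

The total failure probability is at most $2\sum_j\delta_j=\delta$. Outside it, every episode $k$ of stage $j$ satisfies $T_j\le k\le12T_j$. Substituting this into (16) proves the theorem for $j\ge1$. In stage $0$, the claimed bound exceeds $H$. ∎
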